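# Regulating Every Equilibrium of Competitive Multi-armed Bandit Games for Resource Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users of a shared network learn the quality of its resources privately and compete for the good ones. Li and Duan model this as an $N$-player $K$-arm competitive multi-armed bandit (CMAB) game. They propose a mechanism with price of anarchy (PoA) equal to 1 and convergence time $\mathcal O(\frac{K}{N\eta^2}\ln\frac K\delta)$, where $\eta$ is the gap between arms and $\delta$ is the error probability. Their analysis, however, concerns only the truthful equilibrium. We obtain guarantees for every equilibrium. For $N\ge3$, our Forecast and Cross-Audit (FCA) mechanism makes honest play the unique equilibrium behavior under any learning policy. The planner sees no rewards, knows nothing about the players' beliefs, and balances the budget exactly. For arbitrary nondegenerate private beliefs, FCA brings the PoA arbitrarily close to 1, and we show that no mechanism can always attain 1. Under a common prior, a variant is exactly optimal in every subgame-perfect equilibrium and makes no payment on the equilibrium path. FCA also achieves convergence time $\mathcal O(\eta^{-2}\ln\frac2\delta)$, which is independent of $K$ and $N$ and has the optimal order.

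## I. INTRODUCTION

Radio nodes that share channels must discover which channels work well while contending for them. A planner can prevent collisions and speed up learning by pooling the nodes' observations. But each observation is seen by one node only, and that node may distort it to steer later allocations.

Selfish players in multi-player bandits are studied in [2], [3], which design learning algorithms that form approximate equilibria. Barnea, Schlisselberg and Mansour [4] sustain collaboration as an exact equilibrium, assuming a common prior and verifiable rewards. Our starting point is the work of Li and Duan [1], where beliefs are private and rewards are unverifiable. Their main result, Theorem 2, states that the Combined Informational and Side-Payment (CISP) mechanism has $\mathrm{PoA}=1$ and converges in $\mathcal O(\frac{K}{N\eta^2}\ln\frac K\delta)$ slots. Their argument is that truthfulness is a best reply to truthfulness, which leaves other equilibria uncontrolled.

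In dynamic mechanism design, Athey and Segal [5] obtain an efficient, budget-balanced equilibrium with private values. Csóka and coauthors [6] make all equilibria efficient, again with private values. For interdependent values, [7], [8] construct efficient truthful equilibria. Penta [9] controls all equilibria without knowing the beliefs, under a contraction condition that limits interdependence. CMAB games have pure common values, and we know of no earlier mechanism that controls all their equilibria.

This raises two questions: *can every equilibrium be made efficient*, and *how quickly can selfish players be made to learn*? There are two obstacles.

- *No observation can be trusted.* Checking reports against one another does not help if all players lie consistently.
- *Beliefs are unknown.* A player who disagrees with the planner wants to alter the policy. The planner does not know how much she would gain, and must pay every charge out to another strategic player.

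Our contributions are the following.

- *Unique equilibrium behavior under arbitrary beliefs.* FCA implements any policy up to an arbitrarily small loss, in every equilibrium and for every true mean vector (Theorem 1). Some loss is unavoidable (Proposition 2).
- *Exact optimality under a common prior.* With an optional audit, every subgame-perfect equilibrium attains the social optimum and shares it equally, without payments (Theorem 2).
- *Optimal convergence time.* We remove the dependence on $K$ and $N$ from the bound of [1] and prove a matching lower bound (Theorem 3).

Several ingredients are borrowed. Witkowski and Parkes [10] infer a binary signal from beliefs reported before and after it. Charging for the change in expected value caused by a report comes from [5], [6], and estimating payments on a rare event comes from [11]. Abreu and Matsushima [12] use a rare preference test to start an iterated elimination, and our test is of the Becker–DeGroot–Marschak kind [13]. What we add is a way to extract reliable samples from the players themselves and use them to cancel each player's influence on her own payoff, for all mean vectors at once.

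Section II sets up the model, Section III separates incentive compatibility from PoA, and Section IV develops FCA. Section V concludes. The appendix contains all proofs.

## II. SYSTEM MODEL AND PROBLEM FORMULATIONS

### A. Competitive Reward Model

We use the game of [1], with $N$ players, $K>N$ arms and unknown means $\mu\in(0,1)^K$. Given $\mu$, the rewards $r_k(t)\sim\mathrm{Bernoulli}(\mu_k)$ are independent over arms and slots $t=1,2,\dots$. In each slot every player chooses an arm. Among those choosing arm $k$, a uniformly random one receives and privately observes $r_k(t)$. The others observe only the collision.

The planner observes arm choices, exchanges private messages with the players, and can impose payments. It cannot observe rewards or pull arms. Players do not communicate directly. A player's utility is her sum of rewards and net receipts, with slot $t$ discounted by $\rho^{t-1}$, where $\rho\in(0,1)$. We write $H=1/(1-\rho)$ and $\mu(S)=\sum_{k\in S}\mu_k$. Player indices are taken modulo $N$.

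A *policy* $\pi$ chooses a set $S_t$ of $N$ arms as a function of the rewards of the arms it chose earlier. Its value is
$$W^\pi(\mu)=\mathbb E\sum_{t\ge1}\rho^{t-1}\mu(S_t).$$
For the planner's prior $P$, let $\pi^*$ attain the social optimum $W^*=\max_\pi\mathbb E_PW^\pi(\mu)$. The empirical-mean rule used by the planner in [1] is also a policy in this sense.

### B. Problem Formulations

Each player $n$ has a private *type* $\theta^n$ in a measurable set. A type determines a belief about $\mu$ and the other players' types. These sets and beliefs form a *type space*. Beliefs may be wrong, mutually inconsistent and correlated across arms. We assume only that they are *nondegenerate*: no type regards any $\mu_k$ as almost surely constant.

A player's *view* is everything she has observed, apart from her own moves. A strategy maps views to messages and arm choices.

**Definition 1 (Equilibrium and PoA).** An equilibrium measurably assigns to each type a strategy that maximizes its expected utility, assumed finite, under its own belief. Let $W(\mu,\theta)$ be the resulting expected discounted total reward at means $\mu$ and type profile $\theta$. Then
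$$\mathrm{PoA}=\sup\frac{W^*}{\mathbb E_PW(\mu,\theta)},$$
where the supremum is over type spaces, equilibria and profiles $\theta$.

Mixed and correlated equilibria are covered by including random seeds in the types. *Individual rationality* means that every type expects at least zero, the utility of not using the resources.

Our mechanisms share two devices. To *rotate* a set $S$ of $N$ arms is to recommend its arms through a fresh uniformly random bijection. If all obey, each player's expected reward is $\mu(S)/N$.

The second device, adapted from [1], is *verification with fine $\Psi$*. In the first slot where anyone ignores a recommendation, each such player pays $\Psi$, split equally among the other $N-1$ players. All other payments due in that slot or later are cancelled, and the mechanism stops.

**Lemma 1.** *Suppose that, for every $t$, a player who obeys from slot $t$ onward pays at most $B\ge0$ in total, discounted to slot $t$. Let $\Psi>H+B$. Changing a strategy so that it obeys while the mechanism runs never lowers realized utility. It strictly raises it whenever the player would have been fined.*

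Appendix A proves Lemma 1. Obedience is thus easy to secure, and the difficulty lies in the reports.

## III. ANALYSIS OF INCENTIVE COMPATIBILITY AND POA

CISP aims at one optimal, individually rational equilibrium with no deficit. This goal has a short solution.

**Proposition 1.** *Let $N\ge2$. Run any policy on the reported rewards, with rotation and fine $3H$. In each slot, charge each player the average of the other players' reported rewards. The planner never runs a deficit, and truthful obedience is an individually rational equilibrium on every type space.*

See Appendix B for the proof. We use no result of [1]. As written, CISP's charge grows with the payer's own report while its verification checks only her arm, so a slight understatement appears profitable there.

One optimal equilibrium does not imply $\mathrm{PoA}=1$. With arbitrary beliefs, that value can be out of reach for all mechanisms.

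**Proposition 2.** *For every $N$ there are $K$, $\rho$ and $P$ with the following property. Any mechanism that has a possibly mixed equilibrium when the players share the uniform prior on $(0,1)^K$ has $\mathrm{PoA}>1$.*

Appendix C gives the construction. In it, the optimum needs one observation of an arm that is never used again, and the observer has no stake in reporting it correctly. This suggests that the planner should occasionally revisit old arms.

## IV. FORECAST AND CROSS-AUDIT (FCA) MECHANISM

### A. Mechanism Design

Let $N\ge3$. Fix a policy $\pi$, a learning horizon $T\ge1$ and $\varepsilon\in(0,\frac12)$, and put $L=T+K(T+1)$.

We first measure the influence of one report. A *position* is a pair $j=(t,k)$ with $t\le T$. Positions are ordered lexicographically and numbered $1,\dots,TK$. A *record* $x$ of a run of $\pi$ holds a bit at $(t,k)$ if $k\in S_t$, and a blank otherwise. It determines $S_1,\dots,S_{T+1}$. Define
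$$G(x,\mu)=\sum_{t=1}^T\rho^{t-1}\mu(S_t)+H\big((1-\varepsilon)\rho^T+\varepsilon\rho^{L+1}\big)\mu(S_{T+1})\in[0,NH].\tag{1}$$

Let $V_j(x,\mu)$ be the expectation of $G$ when the first $j$ entries of $x$ are kept and the run is completed with fresh rewards of means $\mu$. Put $D_j=V_j-V_{j-1}$. Then $D_j$ depends only on $\mu$ and the first $j$ entries, it vanishes at blanks, and
$$G=V_0(\mu)+\sum_jD_j.\tag{2}$$

The planner estimates $D_j$ from a table $Y\in\{0,1\}^{K\times(T+1)}$. To compute $\hat V_j(x,Y)$, keep the first $j$ entries of $x$ and complete the run using $Y_{k,t}$ as the reward of arm $k$ in slot $t$. Then evaluate $G$ with $(Y_{k,T+1})_k$ in place of $\mu$. Put $\hat D_j=\hat V_j-\hat V_{j-1}$. If the entries $Y_{k,t}\sim\mathrm{Bernoulli}(\mu_k)$ are independent, linearity of $G$ in $\mu$ gives
$$\mathbb E\hat D_j(x,Y)=D_j(x,\mu).\tag{3}$$

**Algorithm 1: FCA$(\pi,T,\varepsilon)$**

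*Initialization.* The planner secretly tosses two independent coins. The mode is *decoy* with probability $\varepsilon$ and *live* otherwise. An *audit* occurs with probability $\varepsilon$.

*Reporting rule for Steps 1 and 2.* Each player receives her recommendation, sends a forecast $p^-\in[0,1]$, plays, and sends a forecast $p^+\in[0,1]$. The planner privately records one bit for her. It is $\mathbf 1\{p^+>p^-\}$ in live mode and a fresh fair coin in decoy mode.

1. **Learning (slots $1,\dots,T$).** Run $\pi$ on the recorded bits, with rotation. Call the record $X$. Then announce whether there is an audit. If there is none, go to Step 4.
2. **Audit (slots $T+1,\dots,L$).** Draw $\xi$ uniformly from $\{1,\dots,K\}$. In slot $t$, send player $n$ to arm $1+((n+t+\xi)\bmod K)$. She visits each arm $T+1$ times, and her recorded bits form a table $Y^n$.
3. **Test and settlement (slot $L+1$).**
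   - Draw a player $n$, an arm $k$, a slot $t\le L$ and a sign $\pm$, independently and uniformly. If the mode is decoy and $n$ was sent to $k$ in slot $t$, let $p$ be her forecast $p^\pm$ there. Otherwise let $p=0$.
   - Send $n$ to arm $k$ and the others, in order, to the $N-1$ lowest-numbered remaining arms. With probability $(2-p)/3$, send $n+1$ to arm $k$ instead. Independently, with probability $(1+p^2)/3$, player $n$ pays $1/4$ to $n+1$.
   - For each nonblank position $j=(t,k)$, its *supplier* is the player $i$ who was sent to arm $k$ in slot $t$. She pays player $i+2$ the possibly negative amount
$$\frac{\rho^{-L}}{\varepsilon N}\,\hat D_j(X,Y^{i+1}).\tag{4}$$
4. **Exploitation.** Rotate $S_{T+1}$ in every remaining slot.

*Verification* applies throughout, with $B=\rho^{-L}(2TH/\varepsilon+1)$ and $\Psi=2H+B$.

In (4), the payer, the owner of the table and the recipient are three different players. Each player takes part in $2T$ such payments, each of size at most $\rho^{-L}H/\varepsilon$. Hence $B$ meets the condition of Lemma 1.

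### B. Equilibrium and PoA Analysis

Call a view *regular* if it can occur, for some forecasts, when everyone has obeyed so far.

**Definition 2 (Honest play).** A player's *honest forecast* $m$ is the posterior mean of her recommended arm, computed from her type's belief and her own observed rewards only. A strategy is *obedient* if it follows the recommendation at every regular view. It is *honest* if it also sends the honest forecast at every regular view that calls for one.

**Lemma 2.** *Honest forecasts satisfy $p^+>p^-$ exactly when the observed reward is 1.*

**Lemma 3.** *In every equilibrium of FCA, every type is obedient.*

Appendix D proves both lemmas. We next evaluate a player's utility conditional on each mode.

**Lemma 4.** *Suppose all players are obedient. A type's expected utility in decoy mode equals a quantity unaffected by her forecasts, minus*
$$\frac{\varepsilon\rho^L}{24NKL}\sum_{t\le L,\ \pm}\mathbb E\big[(p_t^\pm-m_t^\pm)^2\mid\text{decoy, audit}\big].\tag{5}$$
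*Every regular view that calls for a forecast has positive weight in (5).*

**Lemma 5.** *Fix $\mu$ and obedient strategies, and let $U_n^{\rm live}$ be player $n$'s expected utility in live mode.*

1. *Her forecasts in Step 2 do not affect $U_n^{\rm live}$.*
2. *If the other players are honest in Step 2, then*
$$U_n^{\rm live}=c_n(\mu)+\frac1N\sum_j\mathbb E\big[\gamma^n_jD_j(X,\mu)\big].\tag{6}$$
*Here $c_n(\mu)$ does not depend on the strategies. The coefficient $\gamma_j^n$ is 0 if $n$ supplies position $j$, is 2 if $n-2$ supplies it, and is 1 otherwise.*
3. *If the other players are honest whenever they supply position $j$, then term $j$ of (6) is zero.*

The proofs are in Appendices E and F. Decoy mode gives a strict reason to be honest. Live mode gives no reason to lie, provided that later reports are honest. Honesty therefore spreads backward from the audit to the first slot.

**Theorem 1.** *Let $N\ge3$. Payments in FCA$(\pi,T,\varepsilon)$ sum to zero in every slot of every play. On every type space, honest play is an individually rational equilibrium, and in every equilibrium every type is honest. In equilibrium, for every $\mu$ and $\theta$:*

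1. *With probability at least $1-2\varepsilon$, no payment is made, play follows $\pi$ for $T$ slots, and it then stays on $S_{T+1}$.*
2. *$W(\mu,\theta)\ge W^\pi(\mu)-NH(\varepsilon+\rho^T)$.*
3. *Each player's expected utility is within $2\rho^L$ of $W(\mu,\theta)/N$.*

*In particular, for every $\alpha>0$, taking $\pi=\pi^*$, $\varepsilon$ small and $T$ large gives $\mathrm{PoA}\le1+\alpha$.*

Appendix G contains the proof. By Proposition 2, $1+\alpha$ cannot in general be replaced by 1.

### C. Exact Optimality under a Common Prior

Suppose now that all players share the planner's nondegenerate prior $P$ and have no other initial information. Then the mere availability of an audit is enough.

In *optional FCA*, player 1 publicly announces $T\in\{1,2,\dots\}\cup\{\infty\}$ before $\mu$ is drawn.

- If $T<\infty$, she immediately pays $3\rho^L$ to player 2, and FCA$(\pi^*,T,\frac1{T+2})$ is run.
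- If $T=\infty$, the planner runs $\pi^*$ forever on directly reported rewards, with rotation and fine $2H$. There are no other payments.

Since $\mu$ is never revealed, the proper subgames are those following the announcement.

**Theorem 2.** *For $N\ge3$, optional FCA is exactly budget balanced and has a subgame-perfect equilibrium. In every such equilibrium, pure or mixed, the expected total reward is exactly $W^*$, each player expects $W^*/N$, and almost surely no payment is made.*

Appendix H proves this by the argument familiar from the ultimatum game. Player 1 can secure any utility below $W^*/N$, so she must obtain $W^*/N$ itself. Exactness thus uses the unbounded choice of $T$.

*Two players.* For $N=2$, let the planner receive the payments (4). Then $\gamma_j^n\in\{0,1\}$, and a player's table still does not affect her own payments. The proofs are otherwise unchanged. Theorems 1–3 remain valid, except that the budget is balanced only in expectation in equilibrium.

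### D. Convergence Time

As in [1], assume in this subsection that any two means differ by more than $\eta$. This forces $K<1+1/\eta$.

**Theorem 3.** *Let $N\ge3$ and $\delta\in(0,1)$. There are a policy $\pi$ and a horizon*
$$T\le\frac{16}{\eta^2}\ln\frac{128}\delta+8K=\mathcal O\Big(\frac1{\eta^2}\ln\frac2\delta\Big)$$
*such that every equilibrium of FCA$(\pi,T,\delta/4)$ has the following property. With probability at least $1-\delta$, the players occupy the $N$ best arms in every slot after $T$.*

*Conversely, if $K\eta\le\frac14$, any scheme with this guarantee for all such $\mu$ needs $T\ge\frac1{32\eta^2}\ln\frac1{4\delta}$, even if the planner sees all rewards.*

The policy, given in Appendix I, is an accept-and-reject scheme in the style of [14]. It exploits the fact that arms $d$ ranks apart differ by more than $d\eta$. It need not be $\pi^*$, because a discounted optimum may stop exploring before it identifies the best arms.

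## V. CONCLUSION

A planner who sees no rewards and knows no beliefs can make every equilibrium of a CMAB game nearly optimal, with an exactly balanced budget. It can also attain the optimal order of convergence time. Under a common prior and subgame perfection, the welfare loss disappears.

FCA relies on exact optimization and risk neutrality. Its strict incentives can be exponentially small in $L$, and its rare settlements can be large. It remains open whether the same guarantees hold with small payments, or with exact budget balance for two players.

## APPENDIX

### A. Proof of Lemma 1

Couple the two plays. They coincide unless the original strategy disobeys in some slot $t$ while the mechanism runs. Moves are simultaneous, so the fines $F$ that the player receives in slot $t$ are the same in both plays. Discounted to slot $t$, her remaining utility is at most $F-\Psi+H$ originally. After the change it is at least $F-B$, which is larger. ∎

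### B. Proof of Proposition 1

Charges are nonnegative, so there is no deficit. By Lemma 1 with $B=H$, it suffices to consider obedient deviations. Fix $\mu$ and the history before $S_t$ is rotated. The deviator's expected reward is $\mu(S_t)/N$, and so is the expected report of each other player. Her expected net utility is therefore zero in every slot, whatever she reports. ∎

### C. Proof of Proposition 2

Take $K=N+2$ and $\rho$ with $N\rho H<1/40$. Under $P$, arms $4,\dots,K$ have fixed means in $[0.95,1)$. The vector $(\mu_1,\mu_2,\mu_3)$ is $(0.75,0.9,0.1)$ or $(0.3,0.1,0.9)$, with equal probability. If $z$ is the posterior probability of the first case, the three posterior means are
$$0.3+0.45z,\qquad 0.1+0.8z,\qquad 0.9-0.8z.$$

The myopic policy uses arms $4,\dots,K$ and the best of these three. It starts with arm 1, after which the odds $z/(1-z)$ are $5/2$ or $5/14$. Each pull of arm 2 or 3 multiplies the odds by $9^{\pm1}$. They therefore remain at least $5/2$, where arm 2 is best, or at most $5/14$, where arm 3 is best. So arm 1 is never pulled again.

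At all these beliefs, the myopic set beats every other set of at most $N$ arms by at least $1/40$. A first departure from it gains at most $N\rho H<1/40$ in later slots. Hence optimal play is almost surely myopic.

Suppose a mechanism has $\mathrm{PoA}=1$. Take an equilibrium under the uniform prior, with types being seeds independent of $\mu$. At every type profile, play is almost surely myopic under $P$. The same holds under every $\mu$, because all finite reward sequences have positive probability.

Fix a profile and a player who pulls arm 1 in slot 1 with positive probability. Let $s$ be her strategy, and let $s^b$ act as if that pull had returned $b\in\{0,1\}$. Under her belief, $r_1(1)$ is a fair bit independent of the other arms' rewards. Arm 1 is never reused under $s$, $s^0$ or $s^1$. Her utilities thus satisfy
$$U(s)=\tfrac12U(s^0)+\tfrac12U(s^1),$$
so $s^0$ is also a best reply.

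Add a copy of her type that plays $s^0$, to which all other types assign probability zero. The result is still an equilibrium. With this copy present, there is positive probability that $r_1(1)=1$ and slot 2 uses arm 3 instead of arm 2. This play is not optimal, a contradiction. ∎

### D. Proofs of Lemmas 2 and 3

Let $m\in(0,1)$ and $v$ be the posterior mean and variance of the arm before the pull. Likelihoods are positive on $(0,1)^K$, so nondegeneracy gives $v>0$. By Bayes' rule, the mean becomes $m+v/m$ after reward 1 and $m-v/(1-m)$ after reward 0. This proves Lemma 2.

For Lemma 3, observe that a regular view is determined by finitely many finite-valued outcomes. These are the recorded bits, rotations, audit coin, shift $\xi$, test draws, tie-breaks and rewards. In decoy mode, each possible value of each outcome has positive conditional probability, whatever $\mu$ and the forecasts are. Indeed, recorded bits are fair coins, and both test lotteries have probabilities in $[\frac13,\frac23]$. This gives the following property.

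> **Full support.** Every regular view has positive probability in decoy mode, provided all players obey until it is reached.

Suppose some type disobeys at a regular view, and take the earliest slot in which this happens. All types obey earlier, so this type assigns the view positive probability. By Lemma 1, she gains strictly by always obeying. This contradicts equilibrium. ∎

### E. Proof of Lemma 4

Condition on decoy mode. Forecasts affect neither the recorded bits nor anybody's view before slot $L+1$. A player's forecasts therefore matter to her only when there is an audit and one of them is selected. Given an audit, each is selected with probability $1/(2NKL)$.

If her forecast $p$ about arm $k$ is selected, her expected reward minus her test payment is
$$\mu_k\Big(\frac{1+p}3+\frac{2-p}6\Big)-\frac{1+p^2}{12}=\frac{2\mu_k}3-\frac1{12}+\frac{2p\mu_k-p^2}{12}.\tag{7}$$

In decoy mode, the recommendations in Steps 1 and 2 depend only on the planner's coins. So the conditional mean of $\mu_k$, given her view when she forecasts, is $m$. The identity $2pm-p^2=m^2-(p-m)^2$ now yields (5). The weights are positive by full support and the independence of the audit coin. ∎

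### F. Proof of Lemma 5

*Part 1.* In live mode the test uses $p=0$ and a uniform arm. So the expected payoffs from Step 2 and from the test do not depend on any forecast. Player $n$'s forecasts in Step 2 affect only $Y^n$. That table enters only the payments from $n-1$ to $n+1$, neither of whom is $n$.

*Part 2.* The record $X$ is independent of the audit coin. By rotation and (1), her expected discounted reward from Steps 1 and 4 is $\mathbb EG(X,\mu)/N$.

By Lemma 2, the tables $Y^{n+1}$ and $Y^{n-1}$ consist of true rewards, independent of Step 1 given $\mu$. The audit probability $\varepsilon$ and the discount $\rho^L$ cancel the corresponding factors in (4). By (3), her expected discounted settlement receipts are
$$\frac1N\sum_j\mathbb E\big[(\mathbf 1\{n-2\text{ supplies }j\}-\mathbf 1\{n\text{ supplies }j\})D_j\big].$$
Adding these contributions and using (2) gives (6).

*Part 3.* Let $j=(t,k)$. Condition on the recommendations through slot $t$, all rewards before slot $t$, and the rewards $r_{k'}(t)$ with $k'<k$. These determine $\gamma_j^n$ and the first $j-1$ entries of $X$.

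If position $j$ is blank or supplied by $n$, then $\gamma^n_jD_j=0$. Otherwise $X_j=r_k(t)$ by Lemma 2. This is a fresh Bernoulli$(\mu_k)$ variable, so the conditional mean of $V_j$ is $V_{j-1}$. ∎

### G. Proof of Theorem 1

All payments pass between players, so they sum to zero.

*Existence.* Suppose the others are honest. By Lemma 1, we need only consider obedient deviations. By Lemma 5, all of them give live utility $c_n(\mu)$. By Lemma 4, honesty maximizes decoy utility. So honesty is a best reply.

*Uniqueness.* Take any equilibrium. All types are obedient by Lemma 3.

Suppose a type is dishonest in Step 2. Correcting those forecasts leaves her live utility unchanged by Lemma 5(1), and strictly raises her decoy utility by Lemma 4. Hence all types are honest in Step 2, and (6) applies.

Now suppose some type is dishonest in Step 1. Let $j=(t,k)$ be the last position at which any type of any player is dishonest, and take such a type of player $n$. Make her forecasts honest at all views in slot $t$ with recommendation $k$, and leave the rest of her strategy unchanged. For any $\mu$ and any types of the others, compare the terms of (6).

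- Terms before $j$ are unchanged. They depend only on earlier entries and on recommendations through slot $t$.
- Term $j$ is unchanged. If she supplies it, its coefficient is zero. Otherwise the change has no effect on play.
- Terms after $j$ vanish under both strategies, by Lemma 5(3).

Her live utility is thus unchanged, while her decoy utility rises strictly. This contradiction shows that every type is honest.

*Claims 1 and 2.* In live mode the recorded bits are the true rewards, so play follows $\pi$ for $T$ slots. Live mode without audit has probability $(1-\varepsilon)^2\ge1-2\varepsilon$, which gives claim 1. Decoy mode loses at most $\varepsilon NH$, and slots after $T$ contribute at most $NH\rho^T$ to $W^\pi$. This gives claim 2.

*Claim 3.* The conditioning in Appendix F shows that $\mathbb E[\mathbf 1\{i\text{ supplies }j\}D_j]=0$ for every honest player $i$. So settlements have mean zero in live mode. In decoy mode, the recorded bits are distributed as in honest live play with means $(\frac12,\dots,\frac12)$, so settlements have mean zero there too.

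Outside the test slot, each player's expected reward is $1/N$ of the total, by rotation or by the uniform shift $\xi$. In the test slot, her reward plus net test receipt lies in $[-\frac14,\frac54]$, while $1/N$ of the total reward lies in $[0,1]$. The discounted difference is at most $2\rho^L$.

*Individual rationality.* Rewards are nonnegative and settlements have mean zero, so only the test matters. When player $n$ is tested, $p$ is zero or honest. Thus $\mathbb E[2p\mu_k-p^2]=\mathbb Ep^2\ge0$ under her belief, and (7) has mean at least $-1/12$. With the same probability $n-1$ is tested, and she then expects to receive at least $1/12$.

Finally, averaging claim 2 over $P$ and using $W^*>0$ gives the PoA bound. ∎

### H. Proof of Theorem 2

All payments again pass between players. No strategy profile has expected total reward above $W^*$, since a planner seeing the rewards could simulate it and fill unused capacity with extra arms.

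Consider the subgame after a finite $T$. A mixed Nash equilibrium there is an equilibrium in the sense of Definition 1, with seeds as types, after null sets of seeds are discarded. By Theorem 1, player 1's utility, including the fee, lies in
$$\Big[\frac{W^*}N-H\Big(\frac1{T+2}+\rho^T\Big)-5\rho^L,\ \ \frac{W^*}N-\rho^L\Big].\tag{8}$$

Consider next the subgame $T=\infty$. Lemma 1 with $B=0$ shows that all players almost surely obey in any Nash equilibrium. Under obedience, rotation gives each player $1/N$ of the expected total reward, whatever is reported. Truthful obedience gives each player $W^*/N$, which no obedient deviation can exceed. By Lemma 1, it is a Nash equilibrium.

It follows from (8) that announcing $\infty$, with truthful or honest play in every subgame, is subgame perfect.

In any subgame-perfect equilibrium, player 1 receives at least the lower end of (8) for every $T$, and hence at least $W^*/N$. Each finite announcement gives her strictly less than this, and $\infty$ gives her at most this. So she announces $\infty$ almost surely and receives exactly $W^*/N$. The total reward is therefore $W^*$, it is shared equally, and no payment occurs. ∎

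### I. Proof of Theorem 3

*Upper bound.* The policy keeps an accepted set $A$, initially empty, and an undecided set $U$, initially all arms. It runs phases $d=d_0,d_0/2,\dots,1$, where $d_0$ is the largest power of two not exceeding $K$.

In phase $d$, it takes
$$n_d=\Big\lceil\frac2{d^2\eta^2}\ln\frac{32d^2}\delta\Big\rceil$$
fresh samples of each arm in $U$. It takes one such sample per slot and fills the other $N-1$ places arbitrarily. It then ranks $U$ by decreasing sample mean. With $q=N-|A|$, it accepts ranks at most $q-d+1$ and rejects ranks at least $q+d$.

At most $2d-2$ arms stay undecided, so every phase $d$ starts with $|U|\le4d$. The relation $0\le q\le|U|$ is preserved. After the last phase, $U$ is empty and $|A|=N$. The policy plays $A$ from then on.

By Hoeffding's inequality, some estimate in phase $d$ errs by more than $d\eta/2$ with probability at most
$$4d\cdot2e^{-n_dd^2\eta^2/2}\le\frac\delta{4d}.$$
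These probabilities sum to at most $\delta/2$. If no such error occurs, any two arms at least $d$ true ranks apart in $U$ are ordered correctly. Each empirical rank is then within $d-1$ of the true rank, so every decision is correct.

Set $T=\sum_d4dn_d$. Then
$$T\le\frac8{\eta^2}\sum_{i\ge0}2^{-i}\ln\frac{32\cdot4^i}\delta+8K=\frac{16}{\eta^2}\ln\frac{128}\delta+8K.$$
By Theorem 1, FCA with $\varepsilon=\delta/4$ adds failure probability at most $\delta/2$.

*Lower bound.* Let $\mu_k=\frac12+(2(N-k)+1)\eta$, and obtain $\mu'$ by exchanging arms $N$ and $N+1$. Both vectors lie in $(0,1)^K$, and their best sets differ. The laws $Q,Q'$ of all rewards in the first $T$ slots satisfy
$$\mathrm{KL}(Q\|Q')=2T\cdot2\eta\ln\frac{1+2\eta}{1-2\eta}\le32\eta^2T.$$

The Bretagnolle–Huber inequality [15, Theorem 14.2] states that $Q(E^c)+Q'(E)\ge\frac12e^{-\mathrm{KL}(Q\|Q')}$ for every event $E$. Independent randomization leaves the divergence unchanged. Let $E$ be the event that slot $T+1$ uses arms $1,\dots,N$. Then $2\delta\ge\frac12e^{-32\eta^2T}$, which gives the claim. ∎
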